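# SCAFFOLD under Hessian Similarity: A Short Proof of the Sharp Convex Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** SCAFFOLD uses control variates to keep the local steps of heterogeneous clients aligned with the global objective. Tovmasyan et al. (2026) determined its worst-case rate, up to constants, for smooth convex objectives with stochastic gradients and averaged Hessian similarity. We give a shorter, self-contained proof of both halves of this result. For the upper bound, we view a round as SGD in a product space followed by one projection. An algebraic identity for the local iterates then replaces the original analysis of conditional means, auxiliary trajectories and endpoint variance. With the same assumptions and stepsize, the constant improves from 200 to 57. For the lower bound, we follow only the client average, in which the controls cancel. A one-dimensional example replaces the original phase and compactness arguments, and the constant becomes explicit.

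## 1 Introduction

In federated learning, clients save communication by taking several gradient steps before a server averages their models. When their data differ, these steps pull the models apart. SCAFFOLD (Karimireddy et al., 2020) counters this drift by adding a correction to every local gradient.

Tovmasyan, Hanzely, Shulgin, Richtárik and Stich (2026) quantified how much the corrected steps help. Consider convex $L$-smooth objectives with Hessian similarity $\delta$ and initial distance $D$. They showed that $R$ rounds of $K$ exact local steps give error $O((L/K+\delta)D^2/R)$. Their main theorem adds the noise terms, including a logarithmic factor, and their second theorem shows that no constant stepsize does better.

Much of their proof addresses two difficulties. The first is the noise in the controls when a round is short compared with $1/L$. The second is that the server iterates of their hard instance oscillate and could cancel in the returned average. We give direct arguments that avoid both.

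### 1.1 Summary of contributions

- **Upper bound.** We prove Proposition 1 and Theorem 1 of Tovmasyan et al. (2026) with smaller constants. The main new step is identity (16). It lets us keep the controls fixed during a round and use only their mean squared error.
- **Lower bound.** We prove their Theorem 2 with an explicit constant. Every example is analyzed through the same recursion for the client average.

**Table 1.** Components of the two proofs.

| Task | Tovmasyan et al. (2026) | This paper |
|---|---|---|
| Short rounds | Mean trajectory, noiseless trajectories, bias estimate, Efron–Stein inequality | One identity and the triangle inequality |
| Long rounds | Stochastic one-step lemma and two suffix-average bounds | One chain of Moreau envelopes |
| The cap $LD^2$ | Separate induction over all local steps | By-product of the server estimate |
| Lower bound in $\delta$ | Tight frame, delayed recurrence, phase estimates, compactness | One overshoot on the real line |
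| Lower bound from local noise | Concavity of the endpoint map, two stepsize regimes | One linear recursion for the mean |

### 1.2 Related work

**SCAFFOLD under similarity.** The rates and the stepsize below are due to Tovmasyan et al. (2026). We keep the form of their one-round inequality, their two comparison points, and their separate treatment of the first round. We also keep their distinction between short and long rounds. In long rounds we absorb client disagreement as they do, following DANE+ (Jiang et al., 2024). The product-space description of local methods is standard; see, for example, Mishchenko et al. (2022).

**Last iterates of SGD.** Shamir and Zhang (2013) bound the last iterate through suffix averages. Zamani and Glineur (2023) use a moving comparison point, and Liu and Zhou (2023) extend their argument to stochastic gradients. Grimmer and Shen (2026, Section 2.1) interpret their SGD analysis through Moreau envelopes whose parameter shrinks to zero. Condat and Richtárik (2026) use such envelopes as a potential for proximal SGD. Lemma 2 is an elementary instance of this technique, and we prove it in full.

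**Lower bounds.** Flat quadratics and asymmetric piecewise quadratics are the usual hard instances for Local SGD (Woodworth et al., 2020; Glasgow et al., 2022). From Tovmasyan et al. (2026) we take the use of one coordinate per time scale and the encoding of a noise schedule in fixed losses. Their partial-participation lower bound drives the server into an almost flat half-line. We use that mechanism to obtain the similarity term.

## 2 Preliminaries

We minimize $f=\frac1N\sum_{i=1}^N f_i$ over $\mathbb R^d$, where $f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}f_i(x;\xi)$. Let $x^\star$ be a minimizer, and put $f^\star=f(x^\star)$ and $h_i=f_i-f$.

**Assumption 1 (Local convexity and smoothness).** Each $f_i$ is convex and has an $L$-Lipschitz gradient, with $L>0$.

**Assumption 2 (Averaged Hessian similarity).** For all $x,y\in\mathbb R^d$,
$$\frac1N\sum_{i=1}^N\|\nabla h_i(x)-\nabla h_i(y)\|^2\le\delta^2\|x-y\|^2 .$$

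A variance is at most a second moment, so Assumption 1 implies Assumption 2 with $\delta=L$.

**Assumption 3 (Stochastic gradients).** Samples are independent across clients and calls. Given the past, each stochastic gradient is unbiased and has variance at most $\sigma^2$.

Since gradients grow at most linearly, all iterates below have finite second moments.

### 2.1 SCAFFOLD with minibatch Option-I controls

Fix a stepsize $\eta>0$ and integers $K,B,R\ge1$, and set $x^{-1}=x^0$. The controls for round $r$ are formed before that round starts, from $B$ fresh samples per client:
$$c_i^{r-1}=\frac1B\sum_{b=1}^B\nabla f_i(x^{r-2};\xi_{i,b}^{r-1,c}),\qquad c^{r-1}=\frac1N\sum_i c_i^{r-1}.$$
Client $i$ starts from $y_{i,0}^r=x^{r-1}$ and computes
$$y_{i,k+1}^r=y_{i,k}^r-\eta\bigl(\nabla f_i(y_{i,k}^r;\xi_{i,k}^r)-c_i^{r-1}+c^{r-1}\bigr),\qquad 0\le k<K. \tag{1}$$
The server sets $x^r=\frac1N\sum_i y_{i,K}^r$. The output is $\bar x^R=\frac1R\sum_{r=1}^Rx^r$.

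## 3 Theoretical results

### 3.1 Convex objectives

Write
$$\Delta_R=\mathbb Ef(\bar x^R)-f^\star,\qquad D=\|x^0-x^\star\|,\qquad \alpha=K\eta,\qquad \Lambda=\log(1+\alpha L).$$

**Proposition 1 (Fixed stepsize).** *Under Assumptions 1–3, if $\eta L\le1$ and $\alpha\delta\le1/4$, then*
$$\Delta_R\le\frac{5D^2}{2\alpha R}+\frac{3\alpha\sigma^2}{NK}+27\alpha\sigma^2\Bigl(\frac1K+\frac1B\Bigr)\Lambda . \tag{2}$$

This implies Proposition 1 of Tovmasyan et al. (2026). Their version assumes $\alpha\delta\le1/(3\sqrt2)$, has all coefficients equal to 40, and contains a further term $\alpha\sigma^2/(NB)$.

For $D,\sigma>0$, define
$$\nu=\frac{\sigma\sqrt R}{D\sqrt K},\qquad \kappa=\log\Bigl(e+\frac L\nu\Bigr),\qquad \gamma=\min\{(L\nu^2)^{1/3},\ \nu\sqrt\kappa\}.$$
The rate is
$$\begin{aligned}\mathcal T&=\max\Bigl\{\frac LK,\delta\Bigr\}\frac{D^2}R+\frac{\sigma D}{\sqrt{NKR}}+\min\Bigl\{\Bigl(\frac{L\sigma^2D^4}{KR^2}\Bigr)^{1/3},\frac{\sigma D\sqrt\kappa}{\sqrt{KR}}\Bigr\}\\&=\frac{D^2}R\Bigl(\max\Bigl\{\frac LK,\delta\Bigr\}+\frac\nu{\sqrt N}+\gamma\Bigr).\end{aligned} \tag{3}$$
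The stepsize of Tovmasyan et al. (2026) is $\eta=\alpha/K$, where
$$\frac1\alpha=\begin{cases}\max\{L/K,\,3\sqrt2\,\delta\}+\nu/\sqrt N+\gamma,&\mathcal T\le LD^2,\\ 16R(L+\sigma/D),&\mathcal T>LD^2.\end{cases} \tag{4}$$

**Theorem 1.** *Under Assumptions 1–3, with $D,\sigma>0$, $B=K$ and the stepsize (4),*
$$\Delta_R\le57\min\{LD^2,\mathcal T\}.$$

**Deterministic case.** When $\sigma=0$, taking $1/\alpha=\max\{L/K,4\delta\}$ in (2) gives $\Delta_R\le\frac52\max\{L/K,4\delta\}D^2/R$.

**Proof overview.** Stack the client models into one vector. A round then consists of $K$ SGD steps on a convex function $F$, followed by projection onto the subspace where all clients agree. Heterogeneity, staleness and control noise enter through a single vector $g$, the component of $\nabla F(x^r)$ orthogonal to that subspace.

Lemma 3 shows that $g$ costs at most $\min\{1,9\Lambda\}\,\alpha^2\,\mathbb E\|g\|^2$ per round. We apply the factor $1$ to the part of $g$ caused by heterogeneity, and the factor $9\Lambda$ to the part caused by control noise. One telescoping sum finishes the argument. Appendix A contains the full proof.

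### 3.2 Optimality of Theorem 1

**Theorem 2 (Matching lower bound).** *Let $N\ge2$, $B=K\ge2$, $R\ge1$, $L,D,\sigma>0$ and $0\le\delta\le L/2$. Let $\mathcal W(\eta)$ be the supremum of $\Delta_R$ at stepsize $\eta$ over all finite-dimensional instances that satisfy Assumptions 1–3 and have initial distance $D$. Then*
$$10^{-8}\min\{LD^2,\mathcal T\}\le\inf_{\eta>0}\mathcal W(\eta)\le57\min\{LD^2,\mathcal T\}.$$

**Scope of optimality.** As in the original theorem, convexity and smoothness are required of the $f_i$, and not of the sampled losses. Our example for the similarity term is piecewise quadratic. The original appendix obtains that term with quadratics, a refinement that Theorem 2 does not need and that we do not reprove.

**Lower-bound constructions.** The corrections in (1) sum to zero over the clients. If $f_i'(v)\ge\lambda v$ for all $i$ and $v$, the expected client average therefore follows a linear recursion with a forcing term that is never positive. A displacement to the left can then decay only at the rate set by $\lambda$. Appendix B creates such a displacement once by heterogeneity and once by noise.

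## 4 Conclusion

The sharp convex rate of SCAFFOLD follows from one estimate for SGD followed by a projection, together with a few elementary examples. The upper bound uses only the mean squared error of the controls, so it also covers biased controls with the same error. The nonconvex and partial-participation results of Tovmasyan et al. (2026) concern other variants of the algorithm and are not treated here.

## Appendix A. Proofs of Proposition 1 and Theorem 1

### A.1 Server-level reduction

**Lemma 1 (Summing the rounds).** *Let $Q\ge0$. Suppose that in every round, for $u=x^\star$ and for $u=x^{r-1}$,*
$$2\alpha\mathbb E[f(x^r)-f(u)]\le\mathbb E\|x^{r-1}-u\|^2-\mathbb E\|x^r-u\|^2+\tfrac18\mathbb E\|x^r-x^{r-2}\|^2+Q. \tag{5}$$
*Then, for $1\le r\le R$,*
$$2\alpha\sum_{j=1}^r\mathbb E[f(x^j)-f^\star]+\mathbb E\|x^r-x^\star\|^2\le5D^2+3rQ. \tag{6}$$

*Proof.* Put $G_r=2\alpha\mathbb E[f(x^r)-f^\star]$, $a_r=\mathbb E\|x^r-x^\star\|^2$, $b_r=\mathbb E\|x^r-x^{r-1}\|^2$ and $\Phi_r=G_r+a_r+b_r/2$. For $r\ge2$, add the two instances of (5) and use $\mathbb E\|x^r-x^{r-2}\|^2\le2b_r+2b_{r-1}$. This gives
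$$G_r+\Phi_r\le\Phi_{r-1}+2Q.$$
For $r=1$, use only $u=x^\star$. Since $b_1\le2D^2+2a_1$, we get $G_1+\frac34a_1\le\frac54D^2+Q$. Hence
$$G_1+\Phi_1\le2(G_1+a_1)+D^2\le\tfrac{13}3D^2+\tfrac83Q.$$
Summing these inequalities proves (6). ∎

### A.2 One round in the product space

Assume $\eta L\le1$ and fix a round $r$. In Sections A.2–A.4, expectations are conditional on everything known when the round starts, including the controls.

Give $(\mathbb R^d)^N$ the inner product $\langle Y,Z\rangle=\frac1N\sum_i\langle y_i,z_i\rangle$. Identify $v\in\mathbb R^d$ with $(v,\dots,v)$, which preserves norms. Averaging over clients is then the orthogonal projection $P$ onto $\mathbb R^d$. The function
$$F(Y)=\frac1N\sum_i\bigl[f_i(y_i)+\langle c^{r-1}-c_i^{r-1},y_i\rangle\bigr]$$
has gradient $(\nabla f_i(y_i)+c^{r-1}-c_i^{r-1})_i$. It is convex, $L$-smooth, and equal to $f$ on $\mathbb R^d$. With $x=x^{r-1}$ and $X=x^r$, the round reads
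$$Y_0=x,\qquad Y_{k+1}=Y_k-\eta(\nabla F(Y_k)+\zeta_k),\qquad X=PY_K. \tag{7}$$
By Assumption 3, the $\zeta_k$ are martingale differences with $\mathbb E\|\zeta_k\|^2\le\sigma^2$ and $\mathbb E\|P\zeta_k\|^2\le\sigma^2/N$.

Adding the smoothness and convexity inequalities at $Y$ gives the standard three-point bound
$$F(Z)-F(U)\le\langle\nabla F(Y),Z-U\rangle+\tfrac L2\|Z-Y\|^2. \tag{8}$$
Write $TY=Y-\eta\nabla F(Y)$. Taking $Z=TY$ and using $\eta L\le1$ yields
$$2\eta[F(TY)-F(U)]\le\|Y-U\|^2-\|TY-U\|^2. \tag{9}$$

### A.3 The last local iterate

In both theorems, the logarithm comes from the weights $w_q=\eta L/(1+q\eta L)$. They satisfy $\prod_{q=0}^{K-1}(1+w_q)=1+\alpha L$. We have $\log(1+w)\le w$, and also $w\le2\log(1+w)$ for $0\le w\le1$. Therefore
$$\sum_{q=0}^{K-1}w_q\ge\Lambda\quad\text{for all }\eta>0,\qquad\sum_{q=0}^{K-1}w_q\le2\Lambda\quad\text{if }\eta L\le1. \tag{10}$$

**Lemma 2 (Approximate monotonicity).** *For $0\le k<K$, we have $\mathbb EF(Y_K)\le\mathbb EF(TY_k)+\eta\sigma^2\Lambda$.*

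*Proof.* Let $F_s(Y)=\min_W\{F(W)+\|W-Y\|^2/(2s)\}$ for $s>0$, and let $F_0=F$. Note that $F_s\le F$. We claim that for $s\ge0$ and any centered random vector $\zeta$,
$$F_s(TY)\le F_{s+\eta}(Y),\qquad\mathbb EF_s(Y+\zeta)\le F_s(Y)+\frac{L\,\mathbb E\|\zeta\|^2}{2(1+sL)}. \tag{11}$$
For $s=0$ these follow from (9) and from smoothness, so let $s>0$.

For the first bound, take any $U$ and test with $W=(sU+\eta TY)/(s+\eta)$. By convexity and (9),
$$F_s(TY)\le F(U)+\frac{\|Y-U\|^2-\|TY-U\|^2}{2(s+\eta)}+\frac{s\|TY-U\|^2}{2(s+\eta)^2}\le F(U)+\frac{\|Y-U\|^2}{2(s+\eta)}.$$
Now minimize over $U$.

For the second bound, let $W$ attain $F_s(Y)$ and test with $W+\zeta/(1+sL)$. After applying smoothness, the terms linear in $\zeta$ have mean zero. The coefficient of $\mathbb E\|\zeta\|^2$ is $(L+sL^2)/(2(1+sL)^2)$, as claimed.

Apply (11) to step $j$ of (7), conditionally on the earlier steps. With $q=K-1-j$,
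$$\mathbb EF_{q\eta}(Y_{j+1})\le\mathbb EF_{q\eta}(TY_j)+\tfrac12\eta\sigma^2w_q\le\mathbb EF_{(q+1)\eta}(Y_j)+\tfrac12\eta\sigma^2w_q.$$
Chain these bounds from $j=K-1$ down to $j=k$, stopping at the middle expression when $j=k$. The lemma follows from $F_s\le F$ and (10). ∎

### A.4 The server endpoint

**Lemma 3 (SGD followed by a projection).** *Fix $u\in\mathbb R^d$. Let $g=(I-P)\nabla F(X)$ and $V=\alpha^2(\mathbb E\|g\|^2+\sigma^2/K)$, and define*
$$J=2\alpha\mathbb E[F(X)-F(u)]+\mathbb E\|X-u\|^2-\|x-u\|^2.$$
*Then*
$$J\le\min\{1,9\Lambda\}\,V+\frac{2\alpha^2\sigma^2}K\Bigl(\frac1N+\Lambda\Bigr). \tag{12}$$

*Proof.* Both cases below use $\Lambda\ge\alpha L/(1+\alpha L)$.

**Case $\alpha L\ge1/8$.** Since $Y_{k+1}=TY_k-\eta\zeta_k$, inequality (9) gives
$$2\eta\mathbb E[F(TY_k)-F(u)]\le\mathbb E\|Y_k-u\|^2-\mathbb E\|Y_{k+1}-u\|^2+\eta^2\sigma^2.$$
Apply Lemma 2 to the left side and sum over $k$:
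$$2\alpha\mathbb E[F(Y_K)-F(u)]\le\|x-u\|^2-\mathbb E\|Y_K-u\|^2+\frac{\alpha^2\sigma^2}K(1+2\Lambda). \tag{13}$$
The vector $X-Y_K$ is orthogonal to $\mathbb R^d$. Convexity, Young's inequality and Pythagoras' theorem therefore give
$$2\alpha[F(X)-F(Y_K)]\le2\alpha\langle g,X-Y_K\rangle\le\alpha^2\|g\|^2+\|Y_K-u\|^2-\|X-u\|^2. \tag{14}$$
Adding (13) to the expectation of (14) yields $J\le V+2\alpha^2\sigma^2\Lambda/K$. This implies (12), because $9\Lambda\ge1$.

**Case $\alpha L\le1/8$.** We treat the whole round as one inexact gradient step. Write $\|Z\|_{\rm rms}=(\mathbb E\|Z\|^2)^{1/2}$, and put
$$b=\|X-x\|_{\rm rms},\qquad m=\max_{0\le k<K}\|Y_k-X\|_{\rm rms},\qquad M=\eta\sum_{k=0}^{K-1}P\zeta_k.$$
Then $\mathbb EM=0$, $\mathbb E\|M\|^2\le\alpha^2\sigma^2/(NK)$, and $\eta\sum_kP\nabla F(Y_k)=x-X-M$. Sum (8) over $k$ with $(Y,Z,U)=(Y_k,X,u)$. Since $X-u\in\mathbb R^d$,
$$2\alpha[F(X)-F(u)]\le2\langle x-X-M,X-u\rangle+\eta L\sum_{k=0}^{K-1}\|Y_k-X\|^2.$$
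Now use $2\langle x-X,X-u\rangle=\|x-u\|^2-\|X-u\|^2-\|X-x\|^2$ and $\mathbb E\langle M,x-u\rangle=0$. This gives
$$J\le-b^2-2\mathbb E\langle M,X-x\rangle+\alpha Lm^2\le-\frac{b^2}2+\frac{2\alpha^2\sigma^2}{NK}+\alpha Lm^2. \tag{15}$$

To bound $m$, compare $Y_k$ with the point a fraction $k/K$ of the way from $x$ to $X$. Fix $k$ and set $A_j=\mathbf 1_{\{j<k\}}I-\frac kKP$. By (7),
$$Y_k-X=\Bigl(1-\frac kK\Bigr)(x-X)-\eta\sum_{j=0}^{K-1}A_j\bigl(\nabla F(Y_j)+\zeta_j\bigr). \tag{16}$$
The operators $A_j$ are deterministic, have norm at most one, and sum to $k(I-P)$. Hence the sum in (16) equals
$$kg+\sum_jA_j\bigl(\nabla F(Y_j)-\nabla F(X)\bigr)+\sum_jA_j\zeta_j.$$
The last two sums have root-mean-square norms at most $KLm$ and $\sqrt K\sigma$, by smoothness and by orthogonality of martingale differences. The triangle inequality now gives
$$m\le b+\alpha\|g\|_{\rm rms}+\alpha Lm+\alpha\sigma/\sqrt K.$$
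Since $\alpha L\le1/8$, it follows that $m^2\le3(8/7)^2(b^2+V)\le4(b^2+V)$. Substituting in (15) yields
$$J\le4\alpha LV+\frac{2\alpha^2\sigma^2}{NK}.$$
This implies (12), because $4\alpha L\le\min\{1,9\Lambda\}$. ∎

### A.5 Proof of Proposition 1

Expectations are unconditional again. Let $\varepsilon_i=c_i^{r-1}-\nabla f_i(x^{r-2})$ and $\varepsilon=(\varepsilon_i)_i$, so that $\mathbb E\|\varepsilon\|^2\le\sigma^2/B$. The vector in Lemma 3 is
$$g=\bigl(\nabla h_i(x^r)-\nabla h_i(x^{r-2})\bigr)_i-(I-P)\varepsilon.$$
Assumption 2 and $2\alpha^2\delta^2\le1/8$ give
$$\mathbb EV\le\tfrac18\mathbb E\|x^r-x^{r-2}\|^2+\alpha^2\sigma^2\Bigl(\frac2B+\frac1K\Bigr).$$
Both $x^\star$ and $x^{r-1}$ are fixed when the round starts, so either may serve as $u$ in (12). Take expectations there. Bound $\min\{1,9\Lambda\}$ by $1$ on the first term of $\mathbb EV$ and by $9\Lambda$ on the second. This proves (5) with
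$$Q=\frac{2\alpha^2\sigma^2}{NK}+18\alpha^2\sigma^2\Bigl(\frac1K+\frac1B\Bigr)\Lambda. \tag{17}$$
By (6) and convexity, $\Delta_R\le(5D^2+3RQ)/(2\alpha R)$, which is (2). ∎

### A.6 Proof of the tuned rate

**Case $\mathcal T\le LD^2$.** We first check that
$$\nu^2\log(1+L/\gamma)\le\gamma^2. \tag{18}$$
If $\gamma=(L\nu^2)^{1/3}$, this follows from $\log(1+t)\le t$. Otherwise $\gamma=\nu\sqrt\kappa\ge\nu$, and the logarithm is at most $\kappa$.

The stepsize (4) meets the conditions of Proposition 1. Since $B=K$ and $\sigma^2/K=\nu^2D^2/R$,
$$\Delta_R\le\frac{D^2}R\Bigl(\frac5{2\alpha}+\frac{3\alpha\nu^2}N+54\alpha\nu^2\Lambda\Bigr)\le\frac{D^2}R\Bigl(\frac5{2\alpha}+\frac{3\nu}{\sqrt N}+54\gamma\Bigr)\le57\,\mathcal T.$$
The middle step uses $\alpha\le\sqrt N/\nu$, $\alpha\le1/\gamma$ and (18).

**Case $\mathcal T>LD^2$.** Here $\alpha L\le1/16$ and $\alpha\sigma\le D/(16R)$. Assumption 2 always holds with $L$ in place of $\delta$, so (6) and (17) apply. We have $Q\le5\alpha^2\sigma^2$, and thus $3RQ\le D^2$. Therefore $\mathbb E\|x^r-x^\star\|^2\le6D^2$ for all $r\le R$, and
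$$\Delta_R\le\tfrac L2\mathbb E\|\bar x^R-x^\star\|^2\le3LD^2.$$
This completes the proof of Theorem 1. ∎

## Appendix B. Proof of Theorem 2

The upper inequality is Theorem 1. For the lower inequality, fix $\eta>0$ and write $\mathcal W=\mathcal W(\eta)$. All examples have $x^\star=0$ and $f^\star=0$.

For $n=(r-1)K+k$, let $\bar y_n=\frac1N\sum_iy_{i,k}^r$, so that $\bar y_{rK}=x^r$. Averaging (1) over clients removes the controls:
$$\bar y_{n+1}=\bar y_n-\frac\eta N\sum_i\nabla f_i(y_{i,k}^r;\xi_{i,k}^r). \tag{19}$$
Set $\mu=\frac12\min\{L,1/(\alpha R)\}$. Then $0<\eta\mu\le1/(2KR)\le1/4$, and Bernoulli's inequality gives
$$(1-\eta\mu)^n\ge\tfrac12\qquad(0\le n\le KR). \tag{20}$$

### B.1 The computation and statistical terms

These two examples are standard. First give every client $Lv^2/2$, without noise, and start at $D$. Then $x^r=p^rD$ with $p=(1-\eta L)^K$. If $\eta L\ge3$, then $|p|\ge4$ and $|\sum_{r=1}^Rp^r|\ge\frac23|p|^R\ge R$. Hence $\mathcal W\ge LD^2/2$.

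Next give every client the sampled losses $\mu v^2/2+\sigma\omega v$, where $\omega$ is a uniform sign, and start at $D$. By (19), $\bar x^R$ is an affine function of the local signs. By (20), its mean is at least $D/2$.

At least $NKR/2$ local signs are drawn in the first $\lceil R/2\rceil$ rounds. Each affects at least $R/2$ server iterates, so by (20) its coefficient in $\bar x^R$ has magnitude at least $\eta\sigma/(4N)$. Consequently,
$$\mathcal W\ge\frac\mu2\Bigl(\frac{D^2}4+\frac{\eta^2\sigma^2KR}{32N}\Bigr).$$
If $\alpha LR\le1$, this is at least $LD^2/16$.

It remains to consider stepsizes with
$$\eta L\le3\qquad\text{and}\qquad\alpha LR\ge1, \tag{21}$$
which we assume from now on. Then $\mu=1/(2\alpha R)$, and the last bound becomes
$$\mathcal W\ge\frac{D^2}{16\alpha R}+\frac{\eta\sigma^2}{128N}. \tag{22}$$

### B.2 Lower bound for the similarity term

**Lemma 4.** *Under (21), $\mathcal W\ge\delta D^2/(768R)$.*

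*Proof.* For $\alpha\delta\le48$ this follows from (22). Otherwise start at $D$, use exact gradients, and let
$$f_i(v)=\frac\mu2v^2+\frac{\beta_i}2\max\{v,0\}^2,\qquad\beta_i=\begin{cases}\delta/2,&i\le\lfloor N/2\rfloor,\\0,&\text{otherwise.}\end{cases}$$
Assumptions 1 and 2 hold. Since $\lfloor N/2\rfloor\ge N/3$, we have $f'(D)\ge\delta D/6$.

In the first round, client $i$ iterates the map $v\mapsto v-\eta(f_i'(v)-f_i'(D)+f'(D))$. This map is nondecreasing, because $\eta(\mu+\beta_i)\le\frac14+\frac34$, and it sends $D$ below $D$. Thus every client ends at or below $D$. By (20), a client with $\beta_i=0$ ends at
$$D-\eta f'(D)\sum_{k=0}^{K-1}(1-\eta\mu)^k\le D-\frac{\alpha\delta D}{12}.$$
At least half of the clients are of this kind, so $x^1\le D-\alpha\delta D/24\le-\alpha\delta D/48$.

Since $f_i'(v)\ge\mu v$ everywhere, (19) gives $\bar y_{n+1}\le(1-\eta\mu)\bar y_n$. By (20), $x^r\le x^1/2<0$ for all $1\le r\le R$. Hence
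$$f(\bar x^R)\ge\frac1{4\alpha R}\Bigl(\frac{\alpha\delta D}{96}\Bigr)^2\ge\frac{\delta D^2}{768R}.\qquad∎$$

### B.3 Lower bound from local stochastic updates

**Lemma 5.** *Under (21), $\mathcal W\ge\eta\sigma^2\Lambda/(2\cdot10^7)$.*

*Proof.* Let $e_0,\dots,e_{K-1}$ be the standard basis of $\mathbb R^K$, and put $\lambda_q=w_q/(3\eta)\le L/3$. Start at $De_0$ and give every client
$$f(z)=\frac\mu2z_0^2+\sum_{q=1}^{K-1}\lambda_q\Bigl(\frac{z_q^2}2+\frac{z_q|z_q|}4\Bigr).$$
For $q\ge1$, the partial derivative is $\lambda_q(z_q+|z_q|/2)$, with slopes $\lambda_q/2$ and $3\lambda_q/2$. So $f$ is convex and $L$-smooth, and $f(z)\ge\frac14\sum_{q\ge1}\lambda_qz_q^2$.

We prescribe the noise using an independent uniform sign $\omega$ for each query. At local step $k\le K-2$ it is $\sigma\omega e_{K-1-k}$, and at step $K-1$ it is zero. At a control query it is $\sigma\omega e_{K-1}$. Step 3 realizes this schedule with fixed losses.

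**Step 1: the mean of one coordinate.** Fix $q\ge1$ and consider only coordinate $q$. In each round it receives local noise once, at step $K-1-q$.

Flip that sign on client $i$ and keep all other signs. The client's starting point and correction in this round are unchanged, while $y_{i,K-q}^r$ moves by $2\eta\sigma$. Each later step multiplies this difference by at least $1-\frac32\eta\lambda_q\ge1-\frac1{2q}$. The difference therefore stays at least $\eta\sigma$ through $y_{i,K-1}^r$. The flip preserves the law of the process, so the triangle inequality gives
$$\mathbb E|y_{i,k}^r|\ge\eta\sigma/2\qquad(K-q\le k\le K-1).$$

Put $\rho=1-\eta\lambda_q\in(0,1)$ and $\phi(t)=1-\rho^t$. The expectation of (19) is
$$\mathbb E\bar y_{n+1}=\rho\,\mathbb E\bar y_n-\frac{1-\rho}{2N}\sum_i\mathbb E|y_{i,k}^r|.$$
Over one round this gives $\mathbb Ex_q^r\le\rho^K\mathbb Ex_q^{r-1}-\eta\sigma\phi(q)/4$. Since $x_q^0=0$,
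$$-\mathbb Ex_q^r\ge\frac{\eta\sigma}4\cdot\frac{\phi(q)}{\phi(K)}\cdot\phi(Kr). \tag{23}$$

**Step 2: summing the coordinates.** The function $\phi$ is concave and $\phi(0)=0$. If $t\ge\max\{q,1/(\eta L)\}$, then $t\eta\lambda_q\ge1/6$, and so $\phi(t)\ge1-e^{-1/6}\ge1/7$. By (21) this applies to $t=KR$. Concavity then gives
$$\frac1R\sum_{r=1}^R\phi(Kr)\ge\frac{\phi(KR)}2\ge\frac1{14}.$$

Let $q_0=\min\{\lfloor K/2\rfloor,\lceil1/(\eta L)\rceil\}$ and take $q\ge q_0$. If $q\ge\lfloor K/2\rfloor$, then $\phi(q)/\phi(K)\ge q/K\ge1/3$. Otherwise $q\ge1/(\eta L)$, and $\phi(q)/\phi(K)\ge\phi(q)\ge1/7$. In both cases (23) yields $-\mathbb E\bar x_q^R\ge\eta\sigma/392$.

For $q<q_0$ we have $q+q_0\le K-1$ and $w_q\le(1+q_0\eta L)w_{q+q_0}\le5w_{q+q_0}$. Together with (10), this shows $\sum_{q=q_0}^{K-1}w_q\ge\Lambda/6$. By Jensen's inequality,
$$\mathbb Ef(\bar x^R)\ge\sum_{q=q_0}^{K-1}\frac{w_q}{12\eta}\Bigl(\frac{\eta\sigma}{392}\Bigr)^2\ge\frac{\eta\sigma^2\Lambda}{2\cdot10^7}.$$

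**Step 3: fixed sampled losses.** We use the interpolation device of Tovmasyan et al. (2026). Over all sign histories, the scheduled process queries a finite set $S$ of points. At step $k$ of round $r$, coordinate $0$ equals $(1-\eta\mu)^{(r-1)K+k}D$, which determines $k$. Control queries occur at points with $k=0$ and use the same direction as that step. Thus each $p\in S$ has a single scheduled noise direction $v_p$, with $\|v_p\|\le1$.

Choose $\tau>0$ so that the closed balls of radius $\tau$ about the points of $S$ are disjoint, and set
$$\psi(z)=\sum_{p\in S}\langle v_p,z-p\rangle\max\{1-\|z-p\|^2/\tau^2,\,0\}^2.$$
This function is continuously differentiable and $\nabla\psi(p)=v_p$. In the ball about $p$, put $t=\|z-p\|^2/\tau^2$. There $\nabla\psi(z)$ is the image of $v_p$ under a symmetric matrix with eigenvalues $(1-t)^2$ and $(1-t)(1-5t)$, both in $[-1,1]$. Hence $\|\nabla\psi\|\le1$ everywhere.

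The losses $f+\sigma\omega\psi$ therefore satisfy Assumption 3. By induction over the queries, they generate exactly the scheduled process. ∎

### B.4 Assembling the matching theorem

We need the converse of (18):
$$\nu^2\log(1+L/\gamma)\ge\gamma^2/2. \tag{24}$$
Put $z=(L/\nu)^{2/3}$, so that $\gamma^2=\nu^2\min\{z,\kappa\}$ and $L/\gamma\ge z$. If $z\le1$, then $\log(1+z)\ge z/2$. If $z\ge1$, then $(1+z)^2\ge e+z^{3/2}$, which means $\log(1+z)\ge\kappa/2$. This proves (24).

If (21) fails, Section B.1 gives $\mathcal W\ge LD^2/16$. If it holds, put $E=R\mathcal W/D^2$ and note that $\eta\sigma^2=\alpha\nu^2D^2/R$. Then (22) and Lemmas 4 and 5 give
$$\frac1\alpha\le16E,\qquad\frac{\alpha\nu^2}N\le128E,\qquad\delta\le768E,\qquad\alpha\nu^2\Lambda\le2\cdot10^7E.$$
We bound the three terms of (3) in turn.

- Since $L/K\le3/\alpha$, we have $\max\{L/K,\delta\}\le768E$.
- Multiplying the first two inequalities gives $\nu/\sqrt N\le46E$.
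- If $\alpha\le1/\gamma$, then $\gamma\le16E$. Otherwise (24) gives $\gamma\le2\alpha\nu^2\Lambda\le4\cdot10^7E$.

Hence $\mathcal T\le10^8\,\mathcal W$ under (21). For every $\eta>0$ we conclude that $\mathcal W(\eta)\ge10^{-8}\min\{LD^2,\mathcal T\}$, which proves Theorem 2. ∎
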